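\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rdk}{\mathbb{R}^{d\times k}}
\newcommand{\U}{\mathcal{U}_{n,k}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cost}{\operatorname{cost}}

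\title{Annealed E-BalLOT: Balanced $k$-means clustering\\ of arbitrary data from arbitrary initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider alternating minimization for balanced $k$-means clustering, with assignments computed by entropic optimal transport.
We show that if the regularization is gradually lowered and the centroids are slightly perturbed, then the method needs neither a good initialization nor a model for the data.
For every data set, every $k$ and every starting point, polynomially many updates bring the objective within $O(k^5\nu^2)$ of that of any balanced clustering, up to an arbitrarily small tolerance.
Here, $\nu^2$ is that clustering's largest within-cluster variance in any one direction, so the bound is dimension free.
This holds even though the landscape at a fixed regularization can have arbitrarily bad local minimizers.
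The proof exhibits a band of objective values that contains no local minimizer, and shows that the iterates never get above it.
Both ends of the band are sharp up to logarithms.
As consequences, we obtain exact recovery under the stochastic ball model and the optimal misclustering exponent for well separated sub-Gaussian mixtures.
To conclude, we show that unequal cluster sizes always produce spurious local minimizers.
\end{abstract}

\section{Introduction}

Many applications call for a partition of data $\bm{X}=[\bx_1\ \cdots\ \bx_n]\in\mathbb{R}^{d\times n}$ into $k$ tight clusters of the same size.
Throughout, $k\geq2$ divides $n$, we put $m:=n/k$, and we call $\sigma\colon[n]\to[k]$ a \textit{balanced assignment} if it takes each value $m$ times.
The \textbf{balanced $k$-means problem} is to minimize
\begin{equation}
\label{eq.cost}
\cost(\sigma):=\frac1n\sum_{i\in[n]}\|\bx_i-\bth_{\sigma(i)}\|^2,
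\qquad
\bth_a:=\frac1m\sum_{\sigma(i)=a}\bx_i,
\end{equation}
over balanced assignments.
This problem is \textsf{NP}-hard~\cite{pyatkin}, and in practice it is treated with relatives of Lloyd's algorithm and EM.
Such iterations are notoriously sensitive to where they start: for $k\geq3$, the classical ones can get stuck no matter how well the clusters are separated~\cite{jin16,qian}.
We prove that the balance constraint, combined with a cooling schedule, removes this obstruction.

\subsection{Existing approaches}

Let $\U$ denote the set of nonnegative $n\times k$ matrices with row sums $1/n$ and column sums $1/k$.
Its vertices are the \textit{integral couplings} $F_{ij}=\frac1n\bm1_{\{\sigma(i)=j\}}$ of balanced assignments.
For centroids $\bmu=[\bmu_1\ \cdots\ \bmu_k]\in\Rdk$, put
\[
f(\bF,\bmu):=\sum_{i\in[n]}\sum_{j\in[k]}F_{ij}\|\bx_i-\bmu_j\|^2.
\]
The algorithm \textit{BalLOT} of Luo and Mixon~\cite{luo}, which has precursors such as~\cite{bradley}, alternates between minimizing $f(\cdot,\bmu)$ over $\U$ and setting $\bmu=k\bm{X}\bF$.
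Its variant \textit{E-BalLOT} adds an entropic penalty to the first step so that Sinkhorn scaling applies; see also~\cite{cuturi,mena20}.

Using the Birkhoff--von Neumann theorem, Luo and Mixon showed that $f$ has no spurious local minimizers once it is averaged over the noise of a balanced mixture model.
This averaging collapses every cluster to a point, so it does not describe the algorithm on actual data.
Their guarantees for actual data concern one step from a suitable initialization under a ball model.
They ask for a multi-step analysis, for guarantees under sub-Gaussian mixtures, for a theory of E-BalLOT with inexact Sinkhorn solves, and whether the average landscape stays benign for unequal cluster sizes.
We address the first three questions for an annealed version of E-BalLOT, and we settle the fourth.

\subsection{An annealing approach}
\label{sec.algorithm}

We equip $\Rdk$ with the inner product $(\bu,\bv):=\frac1k\sum_j\langle\bu_j,\bv_j\rangle$ and the norm $|\bv|:=(\bv,\bv)^{1/2}$.
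The \textit{free energy} at \textit{temperature} $\lambda\geq0$ is
\begin{equation}
\label{eq.free energy}
G_\lambda(\bmu):=\min_{\bF\in\U}\bigg\{f(\bF,\bmu)+\lambda\sum_{i,j}F_{ij}\log(nkF_{ij})\bigg\}.
\end{equation}
The last sum is a mutual information, and it lies in $[0,\log k]$.
For $\lambda>0$, the minimizer $\bF_\lambda(\bmu)$ is unique and has the form
\begin{equation}
\label{eq.gibbs}
F_{ij}=\exp\big(\alpha_i+\beta_j-\|\bx_i-\bmu_j\|^2/\lambda\big);
\end{equation}
see Chapter~4 of~\cite{peyre}.
The E-BalLOT update is $M_\lambda(\bmu):=k\bm{X}\bF_\lambda(\bmu)$.

Let $R>0$ be the diameter of the data.
Given a final temperature $\lambda_*\in(0,R^2]$ and a failure probability $\delta\in(0,1)$, put
\[
\kappa:=\frac{R^2}{\lambda_*},
\qquad
\Gamma:=\min\{n^2,\kappa\},
\qquad
\ell:=\Big\lceil C_0\log\frac{kd\kappa}{\delta}\Big\rceil,
\qquad
N:=\ell\,\big\lceil C_0k^6\Gamma^3\ell^3\big\rceil,
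\]
where $C_0$ is a sufficiently large absolute constant.
By \textbf{annealed E-BalLOT}, we mean the following.
\begin{itemize}
\item[1.]
Start at any $\bmu^0$ with columns in the convex hull of the data.
(One update brings any other starting point there.)
\item[2.]
For $\lambda=2^{\lceil\log_2\kappa\rceil}\lambda_*,\ldots,4\lambda_*,2\lambda_*,\lambda_*$ in turn, perform $N$ updates
\begin{equation}
\label{eq.update}
\bmu^{t+1}:=M_\lambda(\bmu^t)+\bm{e}^t+\bxi^t.
\end{equation}
Here, $\bm{e}^t$ is the error of the transport solver, which may be any function of the past with $|\bm{e}^t|\leq\eta:=2^{-\ell}\sqrt{\lambda_*}$.
The perturbation $\bxi^t$ is drawn independently and uniformly from the ball $|\bxi|\leq\rho:=2^{-\ell/2}\sqrt{\lambda_*}$.
\item[3.]
Perform $\lceil\log_2(2n)\rceil$ iterations of BalLOT, always selecting an integral optimal coupling.
Output the last assignment $\widehat\sigma$ and its centroids $\widehat\bmu$.
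\end{itemize}
The number of updates is polynomial in $n$ and $\log(d\kappa/\delta)$.
The number in step~2 is also bounded in terms of $k$, $d$, $\kappa$ and $\delta$ alone.
Appendix~\ref{sec.sinkhorn} shows that Sinkhorn scaling with a finite tolerance, followed by rounding, delivers the required accuracy.
Some perturbation is needed, since centroids that coincide would otherwise coincide forever.

\subsection{Related work}

The idea behind this algorithm is old.
Deterministic annealing for clustering is due to Rose, Gurewitz and Fox~\cite{rose90,rose98}, and it has been combined with EM~\cite{ueda}, with Sinkhorn scaling~\cite{gold}, and with capacity constraints~\cite{baranwal}.
Its purpose is to avoid poor local minimizers, but the convergence theory we know of only concerns stationary points~\cite{lartigue}.

For $k=2$, EM is known to converge globally under a symmetric Gaussian mixture model~\cite{xu,daskalakis,wu}.
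For general $k$, gradient EM converges from a random start if one fits on the order of $k\log k$ centroids and the separation is at least of order $\sqrt d$~\cite{zhou}.
A variant of that method can fail at separation $d^{1/2-\varepsilon}$~\cite{zhang}.
Besides~\cite{luo}, the work closest to ours concerns Sinkhorn EM, which for equal weights is E-BalLOT at a fixed temperature.
Its convergence has been analyzed for two Gaussians~\cite{mena20,gonzalez}, and Mena~\cite{mena26} rules out one family of bad stationary points of the population objective for general $k$.

To our knowledge, ours is the first approximation guarantee for deterministic annealing on arbitrary data.
It also appears to be the first recovery guarantee for a Lloyd- or EM-type iteration with exactly $k\geq3$ centroids and an arbitrary initialization in arbitrary dimension; see Table~\ref{table.comparison}.
The dependence on $k$ is better for methods that begin with a spectral step~\cite{kumar,awasthi,lu} and for semidefinite relaxations~\cite{iguchi,li,fei}.

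\begin{table}[t]
\centering
\small
\begin{tabular}{llllll}\hline
Algorithm & Start & Data & Separation & $k$ & Reference\\\hline\hline
EM & random & Gaussian & $\Delta>0$ & $2$ & \cite{xu,daskalakis,wu}\\
gradient EM, extra centroids & random & Gaussian & $\Delta\gtrsim_k\sqrt d$ & any & \cite{zhou}\\
Lloyd & spectral & sub-Gaussian & $\Delta\gg\operatorname{poly}(k)$ & any & \cite{lu}\\
BalLOT & diameter & unit balls & $\Delta>2\sqrt2$ & $2$ & \cite{luo}\\\hline
annealed E-BalLOT & any & any & none & any & Theorem~\ref{thm.main}\\
 & any & unit balls & $\Delta>2+Ck^3/\sqrt d$ & any & Corollary~\ref{cor.models}\\
 & any & sub-Gaussian & $\Delta\gg k^3$ & any & Corollary~\ref{cor.models}\\\hline
\end{tabular}
\caption{Guarantees for Lloyd- and EM-type iterations with large samples. Here, $\Delta$ is the least distance between planted centers, and (sub-)Gaussian noise has variance parameter $1$.}
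\label{table.comparison}
\end{table}

\subsection{Contributions and roadmap}

Section~\ref{sec.results} contains our results.
Subsection~\ref{sec.global} states the main guarantee (Theorem~\ref{thm.main}).
Subsection~\ref{sec.gap} presents the landscape result behind it (Theorem~\ref{thm.gap}) and shows that this result is sharp (Proposition~\ref{prop.sharp}).
Subsection~\ref{sec.recovery} treats the recovery of planted clusters (Theorem~\ref{thm.recovery} and Corollary~\ref{cor.models}), and Subsection~\ref{sec.unequal} treats unequal sizes (Theorem~\ref{thm.unequal}).
The proofs occupy Section~\ref{sec.proofs}, and Section~\ref{sec.discussion} lists what remains open.
Throughout, $C$ denotes a sufficiently large absolute constant whose value may change between statements.

\section{Main results}
\label{sec.results}

\subsection{A global guarantee}
\label{sec.global}

We compare the output with an arbitrary balanced assignment, whose noise we measure spectrally in the spirit of Kumar and Kannan~\cite{kumar}.

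\begin{definition}[noise levels]
Given a balanced assignment $\sigma$ with centroids $\bth=[\bth_1\ \cdots\ \bth_k]$ as in~\eqref{eq.cost}, put
\[
\bg_i:=\bx_i-\bth_{\sigma(i)},
\qquad
\bm\Sigma:=\frac1n\sum_{i\in[n]}\bg_i\bg_i^T,
\qquad
\Delta_\sigma:=\min_{a\neq b}\|\bth_a-\bth_b\|.
\]
We write $\nu^2$ for the largest eigenvalue of $\bm\Sigma$, and $s^2$ for the sum of its $\min\{k,d\}$ largest eigenvalues.
For $\pi\in S_k$, let $\bth_\pi$ have columns $\bth_{\pi(j)}$, and put $W(\bmu):=\min_{\pi\in S_k}|\bth_\pi-\bmu|$.
\end{definition}

Note that $\nu^2\leq s^2\leq\min\{k\nu^2,\cost(\sigma)\}$.
None of these quantities is known to the algorithm.

\begin{theorem}
\label{thm.main}
For every data set and every initialization, the following holds with probability at least $1-\delta$.
The output of annealed E-BalLOT satisfies
\[
\cost(\widehat\sigma)\leq\cost(\sigma)+C(k^4s^2+k\lambda_*)
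\qquad\text{and}\qquad
W(\widehat\bmu)^2\leq C(k^4s^2+k\lambda_*)
\]
simultaneously for all balanced assignments $\sigma$.
\end{theorem}

See Subsection~\ref{sec.proof main} for the proof.
The term $k\lambda_*$ can be made exponentially small with polynomially many updates.
Up to this term, taking $\sigma$ to be optimal shows that the output is an $O(k^4)$-approximation on every input.
It is a $(1+O(\varepsilon))$-approximation whenever the optimal clustering has effective rank $\operatorname{trace}(\bm\Sigma)/\nu^2\geq k^5/\varepsilon$.
Thus, the ratio improves as the noise spreads over more dimensions, a regime in which almost every partition can be a fixed point of Lloyd's algorithm~\cite{lederman}.

\subsection{A gap in the entropic landscape}
\label{sec.gap}

Although $G_\lambda$ can have bad local minimizers, they are separated from the good ones by a band of values at which there are none.

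\begin{theorem}
\label{thm.gap}
Fix any data set, any balanced assignment $\sigma$, and any $\lambda>0$.
Suppose that the excess free energy $\cE:=G_\lambda(\bmu)-\cost(\sigma)$ satisfies
\begin{equation}
\label{eq.band}
100k\lambda\leq\cE\leq10^{-8}\frac{\lambda^2}{k^2s^2},
\end{equation}
where the right-hand side is infinite if $s=0$.
Then either $|M_\lambda(\bmu)-\bmu|^2>\cE/100$, or the Jacobian of $M_\lambda$ at $\bmu$ has an eigenvalue that is at least $\cE/(9k\lambda)>11$.
In particular, $\bmu$ is not a local minimizer of $G_\lambda$.
\end{theorem}

See Subsection~\ref{sec.proof gap} for the proof.
This theorem explains why annealing works.
At a high temperature, every starting point lies below the band.
Halving the temperature may move the iterate into the band, but not above it, and E-BalLOT then descends to the bottom of the band again.
This continues until the band closes at $\lambda\asymp k^3s^2$, when the excess is $O(k^4s^2)$.

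Neither end of the band can be extended by more than a logarithmic factor.

\begin{proposition}
\label{prop.sharp}\
\begin{itemize}
\item[(a)]
For every $k\geq2$ and $\lambda>0$, there is a data set and a balanced assignment with $s=0$ such that $G_\lambda$ has a local minimizer with $\cE\geq k\lambda/8$.
\item[(b)]
Suppose $k\geq3$, $s>0$, $\lambda\geq k^3s^2$ and $L\geq C\lambda\log(\lambda/s^2)/(\sqrt k\,s)$.
There is a planar data set and a balanced assignment with this value of $s$ and with $\Delta_\sigma\geq L/2$ such that $G_\lambda$ has a local minimizer with $L^2/(2k)\leq\cE\leq L^2/k$.
\end{itemize}
\end{proposition}

The smallest $L$ in~(b) gives $\cE\asymp\lambda^2\log^2(\lambda/s^2)/(k^2s^2)$.
Letting $L\to\infty$ shows that at a fixed temperature, no amount of separation rules out bad local minimizers.

\subsection{Recovery of planted clusters}
\label{sec.recovery}

The \textit{misclustering rate} of $\widehat\sigma$ relative to $\sigma$ is $\min_{\pi\in S_k}\frac1n|\{i:\widehat\sigma(i)\neq\pi(\sigma(i))\}|$.
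We bound it in terms of
\[
V_\varepsilon:=\frac1n\sum_{i\in[n]}\max_{b\in[k]}\Big(2\langle\bg_i,\bth_b-\bth_{\sigma(i)}\rangle-(1-\varepsilon)\|\bth_b-\bth_{\sigma(i)}\|^2\Big).
\]
The $i$th term is nonnegative, and it vanishes precisely when $\bx_i$ is closest to its own centroid with relative margin $\varepsilon$.

\begin{theorem}
\label{thm.recovery}
Suppose a balanced assignment $\sigma$ and a number $\varepsilon\in(0,1]$ satisfy $\varepsilon\Delta_\sigma\geq C(k^3\nu+k\sqrt{\lambda_*})$.
Then from every initialization, with probability at least $1-\delta$, the misclustering rate of annealed E-BalLOT is at most $8V_\varepsilon/(\varepsilon\Delta_\sigma^2)$.
In particular, recovery is exact if $V_\varepsilon=0$.
\end{theorem}

A \textit{balanced mixture model} consists of data $\bx_i=\bmu^\natural_{\sigma(i)}+\bz_i$, where $\sigma$ is balanced and the $\bz_i$ are i.i.d.\ with mean zero.
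Put $\Delta:=\min_{a\neq b}\|\bmu_a^\natural-\bmu_b^\natural\|$.
In the \textit{stochastic ball model}, the law of $\bz_i$ is rotation invariant and $\|\bz_i\|\leq1$.
In the \textit{sub-Gaussian model}, $\E e^{\langle\bu,\bz_i\rangle}\leq e^{\|\bu\|^2/2}$ for all $\bu\in\mathbb{R}^d$.

\begin{corollary}
\label{cor.models}
Each of the following holds with probability at least $1-\delta-o(1)$ as $n\to\infty$, for any initialization, which may depend on the data.
\begin{itemize}
\item[(a)]
Under a fixed stochastic ball model with $\Delta>2+Ck^3/\sqrt d$, annealed E-BalLOT with $\lambda_*\leq1/d$ exactly recovers the planted clustering.
\item[(b)]
Under a sequence of sub-Gaussian models with $\Delta/(k^3\sqrt{1+d/n})\to\infty$, annealed E-BalLOT with $\lambda_*\leq1$ has misclustering rate at most $\exp(-(1-o(1))\Delta^2/8)$.
If also $\Delta^2\geq(8+c)\log n$ for a fixed $c>0$, then recovery is exact.
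\end{itemize}
\end{corollary}

See Subsection~\ref{sec.proof recovery} for the proofs.
Part~(b) allows $k$ and $d$ to grow, and it assumes nothing else about the arrangement of the centers.
Its exponent matches the minimax exponent for Gaussian mixtures~\cite{lu}, and $\Delta^2=8\log n$ is the cutoff for exact recovery found in~\cite{chen} when $kd=o(n\log n)$.

\subsection{Unequal cluster sizes}
\label{sec.unequal}

Now let the planted clusters have proportions $w_1,\ldots,w_k>0$, and prescribe these as the column sums of $\bF$.
If the noise has finite variance, then up to an additive constant, the average objective $\E f$ equals
\begin{equation}
\label{eq.average}
\sum_{p\in[k]}\sum_{j\in[k]}Q_{pj}\|\bmu^\natural_p-\bmu_j\|^2,
\qquad
Q_{pj}:=\sum_{\sigma(i)=p}F_{ij}.
\end{equation}

\begin{theorem}
\label{thm.unequal}
For every choice of distinct planted centers, \eqref{eq.average} has a local minimizer that is not global if and only if $w_1,\ldots,w_k$ are not all equal.
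\end{theorem}

The ``only if'' direction is Theorem~4 in~\cite{luo}.
See Subsection~\ref{sec.proof examples} for the converse, and for the proof of Proposition~\ref{prop.sharp}.

\section{Proofs}
\label{sec.proofs}

We regard a coupling $\bF\in\U$ as the law of a random pair $(I,J)\in[n]\times[k]$, and we put $A:=\sigma(I)$.
Then $I$, $J$ and $A$ are each uniformly distributed, and $\E[\bg_I\mid A]=\bm0$.
The definition of $s$ gives
\begin{equation}
\label{eq.ky fan}
\E\|\bm\Pi\bg_I\|^2\leq s^2
\quad\text{for every orthogonal projection $\bm\Pi$ of rank at most $k$.}
\end{equation}
The matrix $q_{aj}:=\Prob\{J=j\mid A=a\}$ is doubly stochastic.
By the Birkhoff--von Neumann theorem, there is a random permutation $\pi\in S_k$ with
\begin{equation}
\label{eq.birkhoff}
\Prob\{\pi(j)=a\}=q_{aj}\qquad\forall\,a,j\in[k].
\end{equation}

\subsection{Proof of Theorem~\ref{thm.gap}}
\label{sec.proof gap}

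\begin{lemma}
\label{lem.comparison}
Let $\lambda\geq0$, let $\bF$ attain the minimum in~\eqref{eq.free energy}, and put $\cE:=G_\lambda(\bmu)-\cost(\sigma)$ and $D^2:=\E\|\bth_A-\bmu_J\|^2$.
Then
\[
|\E\langle\bg_I,\bmu_J\rangle|\leq sD,
\qquad
\cE\leq W(\bmu)^2+\lambda\log k,
\qquad
W(\bmu)\leq D\leq2s+\sqrt{\max\{\cE,0\}}.
\]
\end{lemma}

\begin{proof}
Let $\bm\Pi$ project onto the span of the $\bmu_j$.
Then $\E\langle\bg_I,\bmu_J\rangle=\E\langle\bm\Pi\bg_I,\bmu_J-\bth_A\rangle$, so~\eqref{eq.ky fan} gives the first bound.
For the second, evaluate~\eqref{eq.free energy} at the integral coupling of the best relabeling of $\sigma$.
Next,~\eqref{eq.birkhoff} gives $D^2=\E|\bth_\pi-\bmu|^2\geq W(\bmu)^2$.
The last bound follows from
\[
\cE\geq f(\bF,\bmu)-\cost(\sigma)=D^2-2\,\E\langle\bg_I,\bmu_J\rangle\geq D^2-2sD.\qedhere
\]
\end{proof}

For $\lambda>0$ and $\bF=\bF_\lambda(\bmu)$, let $P$ be the orthogonal projection of $L^2(\bF)$ onto the orthogonal complement of the \textit{additive} functions $(i,j)\mapsto\alpha_i+\beta_j$.
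For $\bv\in\Rdk$, let $\phi_{\bv}$ be the image under $P$ of $(i,j)\mapsto\langle\bx_i,\bv_j\rangle$.
We write $H(\bmu)$ for the Jacobian of $M_\lambda$.

\begin{lemma}
\label{lem.derivatives}
The derivative of $F_{ij}$ in the direction $\bv$ is $\frac2\lambda F_{ij}\phi_{\bv}(i,j)$.
Moreover,
\[
\nabla G_\lambda(\bmu)=2(\bmu-M_\lambda(\bmu)),
\qquad
(\bu,H(\bmu)\bv)=\frac2\lambda\E[\phi_{\bu}\phi_{\bv}].
\]
\end{lemma}

\begin{proof}
The minimizer in~\eqref{eq.free energy} has positive entries, and the objective has a positive definite Hessian in $\bF$, so $\bF_\lambda$ is smooth by the implicit function theorem.
Let $\dot\bF$ be its derivative in the direction $\bv$.
By~\eqref{eq.gibbs}, $\dot F_{ij}/F_{ij}$ differs from $\frac2\lambda\langle\bx_i,\bv_j\rangle$ by an additive function.
It is also orthogonal to all additive functions, since $\dot\bF$ has zero row and column sums.
This proves the first claim, and then $(\bu,H(\bmu)\bv)=\sum_{i,j}\dot F_{ij}\langle\bx_i,\bu_j\rangle=\frac2\lambda\E[\phi_{\bu}\phi_{\bv}]$.
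The gradient formula is the envelope theorem.
\end{proof}

Thus, $H(\bmu)$ is positive semidefinite, and every local minimizer of $G_\lambda$ satisfies $M_\lambda(\bmu)=\bmu$ and $\|H(\bmu)\|\leq1$.

The idea of decomposing $q$ into permutations comes from~\cite{luo}.
To use it on noisy data, we show that entropy forces most points of a cluster to be assigned alike.
This leaves room to shift mass from one permutation toward another.

\begin{proof}[Proof of Theorem~\ref{thm.gap}]
Assume $|M_\lambda(\bmu)-\bmu|\leq0.1\sqrt\cE$, since otherwise we are done.
The two bounds in~\eqref{eq.band} give $s\leq10^{-6}\sqrt\cE$, and so Lemma~\ref{lem.comparison} implies
\begin{equation}
\label{eq.basic}
W(\bmu)^2\geq0.99\,\cE,
\qquad
D\leq1.01\sqrt\cE,
\qquad
ksD/\lambda\leq1.01\cdot10^{-4}.
\end{equation}

First, we show that the rows $p_{ij}:=nF_{ij}$ are nearly constant on clusters.
Given $(I,J)$, draw $I'$ uniformly from $\sigma^{-1}(A)$.
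Then $q_A$ is the conditional mean of $p_{I'}$, and $I'$ has the same law as $I$.
Relative entropy dominates squared Hellinger distance and is convex in its second argument, so
\begin{align*}
\E\sum_{j\in[k]}\big(\sqrt{p_{Ij}}-\sqrt{q_{Aj}}\big)^2
&\leq\E\operatorname{KL}(p_I\,\|\,p_{I'})
=\E\big[\log p_{IJ}-\log p_{I'J}\big]\\
&=\frac2\lambda\E\langle\bx_I-\bx_{I'},\bmu_J\rangle
=\frac2\lambda\E\langle\bg_I,\bmu_J\rangle
\leq\frac{2sD}{\lambda},
\end{align*}
where the second line uses~\eqref{eq.gibbs}.
Call $(a,j)$ \textit{bad} if $p_{ij}<q_{aj}/4$ for more than a quarter of the indices $i\in\sigma^{-1}(a)$.
Such a pair contributes at least $q_{aj}/(16k)$ to the left-hand side.
Therefore,
\[
\sum_{(a,j)\text{ bad}}q_{aj}\leq32ksD/\lambda\leq0.01.
\]
Draw $\pi$ as in~\eqref{eq.birkhoff}, and let $\Omega$ be the event that none of the pairs $(\pi(j),j)$ is bad.
Then $\Prob(\Omega)\geq0.99$.

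Next, we find two permutations in $\Omega$ that are far apart.
Put $\bu:=\bth_\pi-\bmu$, so that $|\bu|\geq W(\bmu)$ always and $\E|\bu|^2=D^2$.
We have $\E\bu=M_\lambda(\bmu)-\bmu-\bm\gamma$, where $\bm\gamma_j:=\E[\bg_I\mid J=j]$.
Applying~\eqref{eq.ky fan} to the span of the $\bm\gamma_j$ gives $|\bm\gamma|^2=\E\langle\bg_I,\bm\gamma_J\rangle\leq s|\bm\gamma|$.
By Cauchy--Schwarz,
\[
\big|\E[\bu\mid\Omega]\big|
\leq\frac{0.1\sqrt\cE+s+\Prob(\Omega^c)^{1/2}D}{0.99}
\leq0.21\sqrt\cE.
\]
If $\pi$ and $\pi'$ are drawn independently from the law conditioned on $\Omega$, it follows that
\[
\E|\bth_\pi-\bth_{\pi'}|^2\geq2(0.99-0.21^2)\cE\geq1.89\,\cE.
\]
Meanwhile, $K(\pi):=\frac1k\sum_j1/q_{\pi(j)j}$ has mean $k$ before conditioning, and hence at most $k/0.99$ afterwards.
By comparing expectations, we may fix $\pi,\pi'\in\Omega$ for which $\bv:=\bth_\pi-\bth_{\pi'}$ satisfies
\begin{equation}
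\label{eq.pair}
|\bv|^2\geq0.8\,\cE+\frac{\cE}{2k}\big(K(\pi)+K(\pi')\big).
\end{equation}

Finally, we lift the difference of these permutations to the data points.
For $a\in[k]$, put $j_a:=\pi^{-1}(a)$ and $j_a':=\pi'^{-1}(a)$.
Let $T_a$ consist of all $i\in\sigma^{-1}(a)$ such that $p_{ij}\geq q_{aj}/4$ for both $j\in\{j_a,j_a'\}$.
Since $\pi,\pi'\in\Omega$, we have $|T_a|\geq m/2$.
Define
\[
h_{ij}:=\frac{\bm1_{\{j=j_a\}}-\bm1_{\{j=j_a'\}}}{k|T_a|}\quad\text{for }i\in T_a,
\]
with all other rows equal to zero.
Then $h$ has zero row and column sums, and
\[
\sum_{i,j}\frac{h_{ij}^2}{F_{ij}}
\leq\sum_{a\in[k]}\frac{4n}{k^2|T_a|}\bigg(\frac1{q_{aj_a}}+\frac1{q_{aj_a'}}\bigg)
\leq8\big(K(\pi)+K(\pi')\big)
\leq\frac{16k|\bv|^2}{\cE}.
\]
Let $\overline\bg_a$ be the mean of $\bg_i$ over $T_a$, and let $\bm\Pi$ project onto the span of the $\bv_j$.
Then $\frac1k\sum_a\|\bm\Pi\overline\bg_a\|^2\leq2s^2$ by Jensen's inequality and~\eqref{eq.ky fan}.
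Since $h$ annihilates additive functions,
\[
\sum_{i,j}h_{ij}\phi_{\bv}(i,j)
=\frac1k\sum_{a\in[k]}\langle\bth_a+\overline\bg_a,\bv_{j_a}-\bv_{j_a'}\rangle
\geq|\bv|^2-2\sqrt2\,s|\bv|
\geq0.99|\bv|^2,
\]
where the last step uses~\eqref{eq.pair}.
Cauchy--Schwarz and Lemma~\ref{lem.derivatives} now give
\[
0.98|\bv|^4\leq\frac{16k|\bv|^2}{\cE}\cdot\frac\lambda2(\bv,H(\bmu)\bv),
\]
and so $\|H(\bmu)\|\geq\cE/(9k\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}
\label{sec.proof main}

We first control how quickly $H$ varies, in a way that does not involve the diameter of the data.

\begin{lemma}
\label{lem.lipschitz}
Let $\lambda>0$, $\bF=\bF_\lambda(\bmu)$ and $c_{ij}:=\|\bx_i-\bmu_j\|^2$.
\begin{itemize}
\item[(a)]
The derivative of $H$ at $\bmu$ in any unit direction has norm at most $8k^{5/2}\lambda^{-2}\,\E c_{IJ}^{3/2}$.
\item[(b)]
$(\E c_{IJ}^2)^{1/2}\leq nG_\lambda(\bmu)+2n^2\lambda$.
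\end{itemize}
\end{lemma}

\begin{proof}
For (a), we claim that $P$ has norm at most $2k$ on $L^\infty$.
Take $|\psi|\leq1$ and write $(P\psi)_{ij}=\psi_{ij}-\alpha_i-\beta_j$.
The matrix $F_{ij}(P\psi)_{ij}$ has zero row and column sums.
Suppose two consecutive values among the sorted $\beta_j$ differ by more than $2$, and let $S$ index the values below this jump.
In every row, $P\psi$ is then larger on $S$ than off $S$, so $\sum_{j\in S}F_{ij}(P\psi)_{ij}>0$.
Summing over $i$ contradicts the column sums.
Hence, every row of $P\psi$ has oscillation at most $2+2(k-1)$ and weighted mean zero, which proves the claim.

Since $P$ is a contraction on $L^2(\bF)$, the Riesz--Thorin theorem bounds its norm on $L^3(\bF)$ by $(2k)^{1/3}$.
Now $\phi_{\bv}$ is also the image of $\langle\bx_i-\bmu_j,\bv_j\rangle$, and $\|\bv_j\|\leq\sqrt k|\bv|$.
Thus, $\E|\phi_{\bv}|^3\leq2k^{5/2}\E c_{IJ}^{3/2}$ whenever $|\bv|=1$.
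Since $\E\phi_{\bv}^2$ is the minimum of $\sum_{i,j}F_{ij}(\langle\bx_i,\bv_j\rangle-\alpha_i-\beta_j)^2$ over $\alpha$ and $\beta$, the envelope theorem and Lemma~\ref{lem.derivatives} show that the derivative of $(\bv,H\bv)$ in the direction $\bu$ is $4\lambda^{-2}\E[\phi_{\bu}\phi_{\bv}^2]$.
H\"older's inequality gives~(a).

For (b), choose a balanced assignment $\tau$ with $\sum_ic_{i\tau(i)}=nG_0(\bmu)\leq nG_\lambda(\bmu)$.
We claim that
\begin{equation}
\label{eq.tail}
c_{ij}\leq nG_\lambda(\bmu)+k\lambda\log(nk/F_{ij})\qquad\forall\,i,j.
\end{equation}
This is clear if $j=\tau(i)$.
Otherwise, draw an arc $b\to b'$ whenever some $i'\in\tau^{-1}(b)$ has $F_{i'b'}\geq F_{ij}/(nk)$, and let $S\ni j$ be the set of labels reachable from $j$.
Since $\tau(I)$ and $J$ have the same law,
\[
\Prob\{\tau(I)\notin S,\ J\in S\}=\Prob\{\tau(I)\in S,\ J\notin S\}<F_{ij},
\]
and so $\tau(i)\in S$.
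Take a simple path $j=b_1\to\cdots\to b_p=\tau(i)$ with witnesses $i_1,\ldots,i_{p-1}$, and put $i_p:=i$ and $b_{p+1}:=j$.
The potentials in~\eqref{eq.gibbs} cancel around this cycle (this is the cyclical invariance of~\cite{bernton}), and so
\[
\Big(\frac{F_{ij}}{nk}\Big)^k
\leq\prod_{t\in[p]}\frac{F_{i_tb_{t+1}}}{F_{i_tb_t}}
=\exp\bigg(\frac1\lambda\sum_{t\in[p]}(c_{i_tb_t}-c_{i_tb_{t+1}})\bigg)
\leq\exp\bigg(\frac{nG_\lambda(\bmu)-c_{ij}}{\lambda}\bigg).
\]
This proves~\eqref{eq.tail}.
Since $x\log^2x\leq1$ on $(0,1]$, the $L^2(\bF)$ norm of $\log(nk/F_{ij})$ is at most $\log(nk)+\sqrt{nk}\leq2n$, and (b) follows.
\end{proof}

Divide the $N$ updates at each temperature into \textit{blocks} of $\ell$ consecutive updates, and put
\[
r_\lambda:=\frac{\sqrt\lambda}{C_1k^{5/2}\Gamma^{3/2}\ell},
\qquad
C_1:=2\cdot10^5.
\]
Every temperature is at most $2R^2$, so $\sqrt k\,r_\lambda\leq R$.
Let $N_{\rm tot}$ be the total number of updates~\eqref{eq.update}.
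Since $\Gamma\leq\kappa$ and $C_0\leq2\ell$, it is bounded by a fixed polynomial in $k$, $\kappa$ and $\ell$.
We may therefore take $C_0\geq408C_1^2$ so large that
\begin{equation}
\label{eq.parameters}
4\rho^2N_{\rm tot}\leq\lambda_*,
\qquad
4\rho\ell\leq r_{\lambda_*},
\qquad
10\sqrt{kd\kappa}\,2^{-\ell/2}N_{\rm tot}\leq\delta.
\end{equation}
The next lemma adapts the coupling argument of Jin et al.~\cite{jin17} to inexact updates.

\begin{lemma}
\label{lem.escape}
Suppose a block at temperature $\lambda$ starts at $\bmu^t$, where $G_\lambda(\bmu^t)\leq204n\lambda$ and $\Lambda:=\|H(\bmu^t)\|\geq2$.
Conditionally on the past, with probability at least $1-\delta/N_{\rm tot}$,
\begin{equation}
\label{eq.gain}
\sum_{p=0}^{\ell-1}|M_\lambda(\bmu^{t+p})-\bmu^{t+p}|^2\geq\frac{r_\lambda^2}{4\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the closed ball of radius $r:=r_\lambda$ about $\bmu^t$.
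On $\mathcal B$, we have $G_\lambda\leq2G_\lambda(\bmu^t)+2r^2\leq410n\lambda$.
Also, every column of every point of $\mathcal B$ is within $\sqrt k(2\rho+r)\leq2R$ of the convex hull of the data, so $c_{ij}\leq9R^2\leq9\kappa\lambda$.
With Lemma~\ref{lem.lipschitz}(b), this gives $\E c_{IJ}^{3/2}\leq(412\Gamma\lambda)^{3/2}$ on $\mathcal B$.
By Lemma~\ref{lem.lipschitz}(a) and the choice of $C_1$,
\[
\|H(\bmu)-H(\bmu^t)\|\leq\frac1{2\ell}\leq\frac{\Lambda}{4\ell}\qquad\forall\,\bmu\in\mathcal B.
\]

Condition also on $\bxi^{t+1},\ldots,\bxi^{t+\ell-1}$.
Call a value of $\bxi^t$ \textit{trapping} if some choice of the later solver errors, each of norm at most $\eta$, keeps $\bmu^{t+1},\ldots,\bmu^{t+\ell}$ in $\mathcal B$.
The trapping values form a compact set.
Let $\bv$ be a top unit eigenvector of $H(\bmu^t)$, and suppose two trapping values differ by $z\bv$.
The differences $\bw_p$ between the two trajectories at the times $t+p$ satisfy $\bw_1=z\bv$ and $|\bw_{p+1}-H_p\bw_p|\leq2\eta$, where $H_p$ is an average of $H$ over a segment in $\mathcal B$.
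Expanding this recursion about $H(\bmu^t)$ gives
\[
|\bw_\ell-\Lambda^{\ell-1}z\bv|
\leq\Lambda^{\ell-1}(e^{1/4}-1)|z|+2\eta e^{1/4}\sum_{p=0}^{\ell-2}\Lambda^p
\leq\Lambda^{\ell-1}(0.3|z|+2.6\eta).
\]
Since $|\bw_\ell|\leq2r$, we obtain $|z|\leq4\eta+6r2^{-\ell}\leq10R2^{-\ell}$.
Thus, every line parallel to $\bv$ meets the trapping set in length at most $10R2^{-\ell}$.
The volumes of the unit balls in dimensions $kd-1$ and $kd$ have ratio at most $\sqrt{kd}$.
Hence, $\bxi^t$ is trapping with probability at most $10R2^{-\ell}\sqrt{kd}/\rho\leq\delta/N_{\rm tot}$.

If $\bxi^t$ is not trapping, then the trajectory leaves $\mathcal B$ during the block.
In this case, $\sum_p|M_\lambda(\bmu^{t+p})-\bmu^{t+p}|\geq r-2\rho\ell\geq r/2$, and Cauchy--Schwarz gives~\eqref{eq.gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
With probability at least $1-\delta$, every block that meets the hypotheses of Lemma~\ref{lem.escape} satisfies~\eqref{eq.gain}.
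This event does not depend on $\sigma$.
We assume that it occurs, fix $\sigma$, and track the excess $\cE:=G_\lambda(\bmu^t)-\cost(\sigma)$ at the current temperature.

For $\bF=\bF_\lambda(\bmu^t)$, the function $f(\bF,\cdot)$ equals $|\cdot-M_\lambda(\bmu^t)|^2$ plus a constant.
Using this $\bF$ in~\eqref{eq.free energy} at $\bmu^{t+1}$ gives
\begin{equation}
\label{eq.descent}
G_\lambda(\bmu^{t+1})\leq G_\lambda(\bmu^t)-|M_\lambda(\bmu^t)-\bmu^t|^2+4\rho^2.
\end{equation}
Lowering the temperature does not increase $G_\lambda$.
By~\eqref{eq.parameters}, the terms $4\rho^2$ add up to at most $\lambda_*$ over the entire run.

Put $C_2:=203\cdot10^8$, and call a temperature \textit{warm} if $\lambda\geq C_2k^3s^2$.
We claim that $\cE\leq101k\lambda$ after the last update at each warm temperature $\lambda$.
Before the first update at this temperature, we have $\cE\leq202k\lambda$.
For the highest temperature, this holds since the constant coupling gives $G_\lambda(\bmu^0)\leq R^2\leq\lambda$, and for the others it holds by induction.
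Throughout the updates at this temperature, we therefore have
\[
\cE\leq203k\lambda\leq10^{-8}\frac{\lambda^2}{k^2s^2}
\qquad\text{and}\qquad
G_\lambda\leq n\nu^2+203k\lambda\leq204n\lambda,
\]
where we used that $\bm\Sigma$ has rank at most $n$.
If some block starts with $\cE<100k\lambda$, then the claim follows from~\eqref{eq.descent}.
Otherwise, Theorem~\ref{thm.gap} applies at the start of every block.
Its first alternative implies~\eqref{eq.gain} directly, and its second does so through Lemma~\ref{lem.escape}.
Summing~\eqref{eq.descent} then bounds the final excess by
\[
203k\lambda-\frac N\ell\cdot\frac{r_\lambda^2}{4\ell}
\leq203k\lambda-\frac{C_0}{4C_1^2}k\lambda
\leq101k\lambda,
\]
which proves the claim.

The last warm temperature is at most $\max\{\lambda_*,2C_2k^3s^2\}$.
If no temperature is warm, then $\cE\leq R^2<C_2k^3s^2$ from the outset.
In either case, step~2 ends with $\cE\leq C(k^4s^2+k\lambda_*)$.
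Since $G_0\leq G_{\lambda_*}$ and BalLOT never increases $f$, the same bound holds for $\cost(\widehat\sigma)-\cost(\sigma)$, and for $G_0(\bmu)-\cost(\sigma)$ at all centroids $\bmu$ that occur in step~3.
Lemma~\ref{lem.comparison} with $\lambda=0$ then gives
\begin{equation}
\label{eq.all centroids}
W(\bmu)^2\leq C(k^4s^2+k\lambda_*)\quad\text{for all centroids $\bmu$ in step 3,}
\end{equation}
including the initial ones and $\widehat\bmu$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm.recovery} and Corollary~\ref{cor.models}}
\label{sec.proof recovery}

We contract a weighted loss, as in the local analyses of Lloyd's algorithm in~\cite{lu,gao}.
Those analyses use that each point goes to its nearest centroid, which we replace by a single inequality for the entire coupling.

\begin{proof}[Proof of Theorem~\ref{thm.recovery}]
Work on the event from the proof of Theorem~\ref{thm.main}, and consider one iteration of step~3.
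After relabeling, its input is $\bmu=\bth+\bze$ with $\|\bze\|_F^2=kW(\bmu)^2$.
By~\eqref{eq.all centroids}, $s^2\leq k\nu^2$ and our hypothesis, $\|\bze\|_F\leq\varepsilon\Delta_\sigma/8$.
Let $(I,J)$ follow the selected coupling, and put $L:=\E\|\bth_A-\bth_J\|^2$.
Then
\[
\Prob\{J\neq A\}\leq L/\Delta_\sigma^2,
\qquad
\E\|\bth_A-\bth_J\|\leq L/\Delta_\sigma.
\]
Since $J$ and $A$ have the same law, optimality of the coupling gives $\E\langle\bx_I,\bmu_J-\bmu_A\rangle\geq0$, which rearranges to
\[
L\leq2\,\E\langle\bg_I,\bth_J-\bth_A\rangle+2\,\E\langle\bth_A-\bth_J,\bze_J\rangle+2\,\E\langle\bg_I,\bze_J-\bze_A\rangle.
\]
The first term is at most $V_\varepsilon+(1-\varepsilon)L$, and the second is at most $\varepsilon L/4$.
Since $\langle\bg_I,\bze_J-\bze_A\rangle^2\leq2\sum_j\langle\bg_I,\bze_j\rangle^2$, the third is at most
\[
2\sqrt2\,\Prob\{J\neq A\}^{1/2}\nu\|\bze\|_F\leq\frac{\varepsilon L}{4}+\frac{8\nu^2\|\bze\|_F^2}{\varepsilon\Delta_\sigma^2}.
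\]
Altogether,
\begin{equation}
\label{eq.loss}
L\leq\frac{2V_\varepsilon}{\varepsilon}+\frac{16\nu^2\|\bze\|_F^2}{\varepsilon^2\Delta_\sigma^2}.
\end{equation}
The $j$th updated centroid differs from $\bth_j$ by
\[
\E[\bth_A-\bth_j\mid J=j]+k\,\E\big[\bg_I(\bm1_{\{J=j\}}-\bm1_{\{A=j\}})\big].
\]
Summed over $j$, the squared norms of these two terms are at most $kL$ and $2k^2\nu^2\Prob\{J\neq A\}\leq kL$, respectively.
Hence, the next iteration has $\|\bze\|_F^2\leq4kL$.

Let $L_t$ be the loss in iteration $t$.
Then~\eqref{eq.loss} gives $L_1\leq2V_\varepsilon/\varepsilon+\nu^2/4$ and $L_{t+1}\leq2V_\varepsilon/\varepsilon+L_t/2$, so $L_t\leq4V_\varepsilon/\varepsilon+2^{-t}\nu^2$.
The final misclustering rate is therefore at most $4V_\varepsilon/(\varepsilon\Delta_\sigma^2)+1/(2n)$.
Since a nonzero rate is at least $1/n$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.models}]
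We apply Theorem~\ref{thm.recovery} conditionally on the data.

For (a), the law of large numbers gives $\bth_a\to\bmu_a^\natural$ and $\bm\Sigma\to\frac1d\E\|\bz_1\|^2\cdot\bm I$.
With probability $1-o(1)$, we thus have $\nu\leq2/\sqrt d$ and $\Delta_\sigma-2\max_i\|\bg_i\|\geq(\Delta-2)/2$.
Take $\varepsilon:=1-2\max_i\|\bg_i\|/\Delta_\sigma$.
Then $V_\varepsilon=0$ by Cauchy--Schwarz, and $\varepsilon\Delta_\sigma\geq(\Delta-2)/2$ is large enough for Theorem~\ref{thm.recovery}.

For (b), put $\omega^2:=C(1+d/n)$, and let $\mathcal A$ be the event that $\bm Z:=[\bz_1\ \cdots\ \bz_n]$ has operator norm at most $\omega\sqrt n$.
For unit vectors $\bu$ and $\bv$, we have $\Prob\{\bu^T\bm Z\bv>y\}\leq e^{-y^2/2}$, so a union bound over $\frac14$-nets of the two spheres gives $\Prob(\mathcal A)\geq1-e^{-n}$.
Choose $\varepsilon\to0$ so slowly that $\varepsilon\Delta/(k^3\omega)\to\infty$.
On $\mathcal A$, we have $\nu\leq\omega$, and
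\[
\bigg\|\frac1m\sum_{i\in S}\bz_i\bigg\|\leq\sqrt k\,\omega=o(\varepsilon\Delta)\qquad\text{whenever }|S|\leq m.
\]
In particular, $\Delta_\sigma=(1+o(1))\Delta$, and Theorem~\ref{thm.recovery} applies.

Fix $i$ and $b\neq a:=\sigma(i)$, and put $\bw:=\bth_b-\bth_a$ and $\bw':=\bw+\bz_i/m$.
Then $\bw'$ is independent of $\bz_i$.
On $\mathcal A$, both vectors have norm $(1+o(\varepsilon))\|\bmu_b^\natural-\bmu_a^\natural\|$, and
\[
\langle\bg_i,\bw\rangle
=\langle\bz_i,\bw'\rangle-\frac{\|\bz_i\|^2}{m}-\langle\bth_a-\bmu_a^\natural,\bw\rangle
\leq\langle\bz_i,\bw'\rangle+o(\varepsilon)\|\bw'\|^2.
\]
For large $n$, the expression indexed by $(i,b)$ in $V_\varepsilon$ is therefore bounded on $\mathcal A$ by
\[
\big(2\langle\bz_i,\bw'\rangle-(1-2\varepsilon)\|\bw'\|^2\big)_+\cdot\bm1_{\{\|\bw'\|\geq(1-\varepsilon)\Delta\}}.
\]
Put $y_0:=(1-2\varepsilon)\|\bw'\|/2$.
Given $\bw'$, the first factor has mean at most $2\|\bw'\|\int_{y_0}^\infty e^{-y^2/2}dy\leq8e^{-y_0^2/2}$.
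Thus, $\E[V_\varepsilon\bm1_{\mathcal A}]\leq8k\exp(-(1-3\varepsilon)^2\Delta^2/8)$.
Since $k/(\varepsilon\Delta^2)\to0$, Markov's inequality gives
\[
\frac{8V_\varepsilon}{\varepsilon\Delta_\sigma^2}\leq\exp\big(-(1-3\varepsilon)^2\Delta^2/8\big)
\]
with probability $1-o(1)$.
If $\Delta^2\geq(8+c)\log n$, this bound is eventually less than $1/n$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop.sharp} and Theorem~\ref{thm.unequal}}
\label{sec.proof examples}

\begin{proof}[Proof of Proposition~\ref{prop.sharp}]
For (a), take $n=k$ orthogonal vectors of squared norm $k\lambda/4$, and place every centroid at their mean $\overline\bx$.
Then $\bF_\lambda$ is constant, so this is a fixed point of $M_\lambda$.
The covariance of the data has norm $\lambda/4$, so Lemma~\ref{lem.derivatives} gives $(\bv,H\bv)\leq\frac2\lambda\E\langle\bx_I-\overline\bx,\bv_J\rangle^2\leq\frac12|\bv|^2$.
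Hence, this is a strict local minimizer, and $\cE=(k-1)\lambda/4$.

For (b), put $b:=(4k/3)^{1/2}s$.
The hypotheses give $L^2\geq C^2k^2\lambda$ and $b^2\leq\lambda$.
On each side of an equilateral triangle of side length $L$, place a data point at distance $b$ from each endpoint.
Add $k-3$ double points, at distance at least $10L$ from the triangle and from each other, so that $n=2k$.
Let $\sigma$ pair the double points, as well as the two points near each vertex.
The latter are at distance $b$, so $\cost(\sigma)=3b^2/(4k)=s^2$, as required in dimension $2$.
Also, $\Delta_\sigma\geq L/2$.

Let $\bF^\circ$ instead pair the two points on each side, and let $\bmu^\circ$ denote its centroids, which include the three midpoints.
Then $f(\bF^\circ,\bmu)=\frac3k(\frac L2-b)^2+|\bmu-\bmu^\circ|^2$.
By the law of cosines, every data point is closer to its own column of $\bmu^\circ$ than to any other, by at least $Lb/2$ in squared distance.
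This margin remains at least $Lb/4$ on the ball $|\bmu-\bmu^\circ|\leq b/(20\sqrt k)$, where no centroid moves by more than $b/20$.
Dropping the column constraints in~\eqref{eq.free energy} gives $G_\lambda(\bmu)\geq-\frac\lambda n\sum_i\log(\frac1k\sum_je^{-\|\bx_i-\bmu_j\|^2/\lambda})$.
On this ball, it follows that
\[
-k\lambda e^{-Lb/(4\lambda)}\leq G_\lambda(\bmu)-f(\bF^\circ,\bmu)-\lambda\log k\leq0.
\]
For large $C$, we have $k\lambda e^{-Lb/(4\lambda)}<s^2/300=b^2/(400k)$.
Then $G_\lambda$ is smaller at the center of the ball than anywhere on its boundary, so the ball contains a local minimizer.
Its excess is $\frac3k(\frac L2-b)^2+O(\lambda\log k)$, which lies in $[L^2/(2k),L^2/k]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.unequal}]
Suppose the proportions are not all equal.
Among the pairs with $w_a>w_b$, choose one that minimizes $h:=\|\bmu_a^\natural-\bmu_b^\natural\|$, and put $t:=1-w_b/w_a\in(0,1)$.
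Define
\[
\bmu_a:=(1-t)\bmu_b^\natural+t\bmu_a^\natural,
\qquad
\bmu_b:=\bmu_a^\natural,
\qquad
\bmu_c:=\bmu_c^\natural\quad(c\neq a,b).
\]
Let $\bm Q$ have nonzero entries $Q_{aa}=w_a-w_b$, $Q_{ab}=Q_{ba}=w_b$, and $Q_{cc}=w_c$ for $c\neq a,b$.
This is the aggregate of a feasible $\bF$, the centroids $\bmu$ are optimal for $\bm Q$, and the value of~\eqref{eq.average} is positive, whereas the global minimum is zero.

It suffices to show that $\bm Q$ is the unique optimal aggregate for $\bmu$.
Indeed, it then remains optimal for all nearby $\bmu'$, and so no coupling gives a value at $\bmu'$ below that of $(\bm Q,\bmu)$.
We use the dual variables
\[
\alpha_p:=(2t-1)h^2\bm1_{\{w_p=w_b\}},
\qquad
\beta_a:=(1-t)^2h^2,
\qquad
\beta_j:=-\alpha_c\quad\text{if $j\neq a$ and $\bmu_j=\bmu_c^\natural$}.
\]
We claim that $\alpha_p+\beta_j\leq\|\bmu_p^\natural-\bmu_j\|^2$, with equality exactly on the support of $\bm Q$.
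For $j\neq a$, the left-hand side is $\alpha_p-\alpha_c$.
This vanishes unless $w_p\neq w_c$, in which case it is less than $h^2\leq\|\bmu_p^\natural-\bmu_c^\natural\|^2$.
For $j=a$ and $w_p=w_b$, the left-hand side is $t^2h^2$, while
\[
\|\bmu_p^\natural-\bmu_a\|\geq\|\bmu_p^\natural-\bmu_a^\natural\|-(1-t)h\geq th,
\]
with equality throughout only for $p=b$.
For $j=a$ and $w_p\neq w_b$, we similarly have $\|\bmu_p^\natural-\bmu_a\|\geq\|\bmu_p^\natural-\bmu_b^\natural\|-th\geq(1-t)h$, with equality throughout only for $p=a$.
By complementary slackness, every optimal aggregate vanishes off the support of $\bm Q$, and the marginals then force it to equal $\bm Q$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

Entropic regularization entered BalLOT as a way to accelerate the assignment step.
Our results show that it also makes a global guarantee possible, provided it is removed gradually.
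Several questions remain.

\medskip
\noindent
\textbf{Dependence on $k$.}
We need separation of order $k^3$ for sub-Gaussian mixtures, whereas order $\sqrt k$ suffices for the semidefinite relaxation~\cite{fei}.
By Proposition~\ref{prop.sharp}, the exponent in Theorem~\ref{thm.main} cannot be improved by widening the band.
However, we only used that the iterates descend and escape saddle points.
Do the actual trajectories do better?

\medskip
\noindent
\textbf{Faster cooling.}
Our constants and our bound on $N$ are far too large to serve as practical advice.
We do not know whether $\operatorname{poly}(k,\ell)$ updates per temperature suffice for every data set.

\medskip
\noindent
\textbf{Unbalanced clustering.}
If a clustering becomes balanced after relabeling a fraction $\beta$ of the points, then this relabeling increases its cost and $s^2$ by at most $\beta R^2$.
Thus, Theorem~\ref{thm.main} tolerates slightly unbalanced data.
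For unequal \emph{targets}, Theorem~\ref{thm.unequal} gives spurious local minimizers even without noise.
Can one escape them by also allowing centroids to exchange their target sizes?

\appendix

\section{Sinkhorn scaling with finite tolerance}
\label{sec.sinkhorn}

Let $\bF=\bF_\lambda(\bmu)$, and let $\widetilde\bF$ be a Sinkhorn iterate with exact row sums whose column sums have $\ell^1$ error at most $\tau$.
Then $\widetilde F_{ij}/F_{ij}=y_iz_j$ for some positive vectors $\bm y$ and $\bz$.
Order the columns so that $z_1\geq\cdots\geq z_k$.
Each row of $\widetilde\bF-\bF$ sums to zero, and is first nonnegative and then nonpositive.
Its partial sums $S_{it}:=\sum_{j\leq t}(\widetilde F_{ij}-F_{ij})$ are therefore nonnegative, and its $\ell^1$ norm is $2\max_tS_{it}$.
Since $\sum_iS_{it}\leq\tau/2$, we obtain
\[
\|\widetilde\bF-\bF\|_1\leq2\sum_{t<k}\sum_{i\in[n]}S_{it}\leq(k-1)\tau.
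\]
The rounding procedure of Altschuler, Weed and Rigollet returns $\widehat\bF\in\U$ with $\|\widehat\bF-\widetilde\bF\|_1\leq2\tau$ (Lemma~7 in~\cite{altschuler}).
Since $\widehat\bF-\bF$ has zero column sums, we may translate a data point to the origin to get
\[
|k\bm X\widehat\bF-M_\lambda(\bmu)|\leq\sqrt k\,R\,\|\widehat\bF-\bF\|_1\leq2k^{3/2}R\tau.
\]
Hence, $\tau=2^{-\ell}/(2k^{3/2}\sqrt\kappa)$ suffices in~\eqref{eq.update}.
This tolerance is inverse polynomial in $k$, $d$, $\kappa$ and $1/\delta$.

\begingroup
\raggedright
\small
\endgroup

\end{document}
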